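# Sequential PAC Learning by Counting Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Schuurmans and Greiner on sequential pac-learning: their Procedure S is correct, and its expected training sample size obeys their bound, with the same constants. The original proof waits for a hypothesis of small *true* error, and then waits for a sequential test to accept it. It needs a sharp uniform convergence theorem for the first wait and Wald's identity for the second. We instead take the hypothesis that is current at a *fixed* time and count its *observed* mistakes. A small count forces the procedure to halt, and a swapping argument shows that a large count is unlikely. This also gives an exponential tail bound on the sample size.

## 1 Introduction

### 1.1 Model

A target concept $c : X \to \{0,1\}$ belongs to a known class $C$ of VC dimension $d<\infty$. Objects $x_1,x_2,\dots$ are drawn independently from an unknown distribution P, and are shown to the learner one at a time with their labels $c(x_t)$. A hypothesis $h$ is *$\epsilon$-bad* if $\mathrm P\{x : h(x)\ne c(x)\}>\epsilon$, and *$\epsilon$-good* otherwise. The learner chooses the time $T$ at which it stops and returns a hypothesis. As usual, $0<\epsilon,\delta<1$.

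**Definition 1 (Pac-criterion)** *A learner meets the pac$(\epsilon,\delta)$-criterion if, for every $c\in C$ and every* P*, it halts with probability 1 and returns an $\epsilon$-bad hypothesis with probability at most $\delta$.*

A *consistent hypothesizer* $H$ maps each finite training sequence to a member of $C$ that labels it correctly. We make the customary measurability assumption, that a mistake by an output of $H$ is a measurable event. If $H$ is randomized, we condition on its coin tosses. We write $\Pi(N)$ for the largest number of labellings that $C$ induces on $N$ objects.

### 1.2 Issue

Procedure S of Schuurmans and Greiner [SG95a] keeps a list of hypotheses from $H$ and runs a sequential probability ratio test (`sprt`) on each. For any value $\kappa>1$ of its parameter, they show that S meets the pac-criterion and that

$$
\mathrm ET_{\mathtt S}\;\le\;\left(\frac{\kappa}{\kappa-1-\ln\kappa}\right)\frac1\epsilon\left([2.12\,\kappa d+3]\ln\frac{14\kappa}{\epsilon}+\ln\frac1\delta\right). \tag{1}
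$$

Their proof splits the run at the random time when $H$ first produces an $\frac\epsilon\kappa$-good hypothesis. The first stage is bounded by integrating the sample size theorem of Shawe-Taylor, Anthony and Biggs [STAB93]. The second uses the law of large numbers, Wald's identity, an overshoot estimate, and a drift calculation deferred to [Sch95]. The test threshold in the second stage depends on the length of the first, which calls for a further application of Jensen's inequality. We ask how much of this machinery (1) really needs.

**Approach:** The stopping rule of S sees only mistakes on training examples. The two-stage proof converts observed mistakes into true errors by uniform convergence, and then converts true errors back into observed mistakes by sequential analysis. We omit both conversions. The examples on which S tests a hypothesis can themselves serve as the second sample in a swapping argument.

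### 1.3 Results

In Section 2 we prove that S is correct (Theorem 1) and satisfies (1) (Theorem 2). These are Theorems 1 and 2 of [SG95a], for the same procedure, every consistent hypothesizer and every $\kappa>1$. We do not revisit the lower bounds or the other procedures of that paper.

The proof of (1) combines a deterministic halting condition (Lemma 4) with one probability estimate (Lemma 5) and a bound on $\Pi$ (Lemma 6). The appendices prove all the lemmas in full, including the Sauer–Shelah bound, and all constants are checked explicitly.

### 1.4 Significance and related work

Our proof of (1) never refers to the true error of a hypothesis and never conditions on a random time. Its only probabilistic tools are symmetry and Markov's inequality. It also gives a little more than the original: an exponential tail for $T_{\mathtt S}$, and coverage of all $\epsilon<1$, where Lemma 11 of [SG95a] assumes $\epsilon<1-e^{-1}$.

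**Related work:** The closest work is [SG95a], and we know of no other route to (1). Sequential learning is developed further in [SG95b, Sch95], whose full texts we have not consulted. Later optimal learners [Han16], including the short analysis of majority-of-three [RZ26], use voting at a fixed sample size and do not address the stopping time of S.

Our ingredients are classical. Symmetrization goes back to Vapnik and Chervonenkis [VC71], and the factor $2^{-r}$ for $r$ mistakes appears in [HW87, BEHW89]. The moment inequality (4) below is a counting version of inequalities for interpolating learners due to Steinke and Zakynthinou [SZ20] and Hellström and Durisi [HD20]. Bounding mistakes on an actual test sample is the transductive viewpoint of [Vap82], and averaging exponential moments by convexity is a device of Hoeffding [Hoe63]. The error bound in Theorem 1 is the standard argument of Ville and Wald [Vil39, Wal47], used as in [SG95a]. Our contribution is the fixed-time argument that derives (1) directly from these ingredients.

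## 2 Distribution-*free* pac-learning

Fix $\kappa>1$ and write

$$
\alpha=\frac\epsilon\kappa,\qquad \mu=\epsilon-\alpha-\alpha\ln\kappa,\qquad \Lambda=\ln\frac{14}{\alpha},\qquad \delta_i=\frac{6\delta}{\pi^2i^2}.
$$

Then $0<\mu<\epsilon$, $\ \Lambda>\ln14>2.62$, and $\sum_{i\ge1}\delta_i=\delta$. The factor in front of the last parenthesis in (1) is $1/\mu$.

Figure 1 shows S with its calls to `sprt` written out; the *score* of a hypothesis is its log likelihood ratio. We number hypotheses from 1, so that each has a level $\delta_i$, and call the newest one *current*. For the analysis, we let the list and the scores keep evolving after S has returned.

```
Procedure S (C, ε, δ, H)
START the list with a hypothesis h_1 from H, with score 0.
FOR each new training example:
    ADD to the score of each hypothesis on the list
        ln((1-α)/(1-ε))   if it labels the example correctly,
        -ln κ             otherwise.
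    RETURN any h_i whose score is at least ln(1/δ_i).
    IF the current hypothesis was wrong, call H on all examples
        so far and append its output to the list, with score 0.
```

Figure 1: Procedure S of [SG95a]

**Obvious approach:** One could keep the two stages and replace [STAB93] by the easier bound of [BEHW89], under which some $\alpha$-bad concept survives $m$ examples with probability at most $2\,\Pi(2m)2^{-\alpha m/2}$. This retains all of the sequential analysis. It also loses the constant, giving $2/\ln2\approx2.89$ in place of $2.12$ for large $\kappa$.

**Improved approach:** Fix two times $m\le n$, and let $h$ be the current hypothesis after $m$ examples. It has index at most $m+1$. It is also correct on all of the first $m$ examples, since it was consistent when produced and has not been replaced. The analysis rests on the single quantity

$$
R_{m,n}=\text{the number of mistakes that $h$ makes on } x_1,\dots,x_n .
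$$

For suitable $m$ and $n$, the event $R_{m,n}\le\alpha n$ forces S to halt by time $n$, and it fails with probability exponentially small in $m$.

**Theorem 1 (Correctness)** *Let $0<\epsilon,\delta<1$ and $\kappa>1$, and let $H$ be a consistent hypothesizer for a class $C$ of VC dimension $d<\infty$. Then S meets the pac$(\epsilon,\delta)$-criterion.*

**Proof** By Lemma 3, S returns an $\epsilon$-bad hypothesis with probability at most $\sum_i\delta_i=\delta$. It halts with probability 1 by Theorem 2, whose proof does not use the present theorem. □

**Theorem 2 (Data efficiency)** *Under the same assumptions, (1) holds for every $c\in C$ and every* P*; that is,*

$$
\mu\,\mathrm ET_{\mathtt S}\;\le\;(2.12\,\kappa d+3)\Lambda+\ln\tfrac1\delta .
$$

*Moreover, for every $y>0$,*

$$
\mathrm P\left\{\mu T_{\mathtt S}>2.12\,\kappa y+3\Lambda+\ln\tfrac1\delta\right\}\;\le\;e^{\,d\Lambda-1-y}. \tag{2}
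$$

**Proof** Given $y>0$, choose

$$
m=\left\lceil \frac{2y}{\alpha}\right\rceil,\qquad n=\left\lfloor\frac{2.12\,\kappa y+3\Lambda+\ln\frac1\delta}{\mu}\right\rfloor .
$$

Then $\epsilon m\le2\kappa y+1$ and $m+1\le \frac{2(y+1)}{\alpha}=e^\Lambda\,\frac{y+1}{7}$. Since $\ln z\le z/e$ and $\frac{2}{7e}<0.12$, we get $2\ln(m+1)\le2\Lambda+0.12(y+1)$. As $\ln\frac{\pi^2}6<0.5$, it follows that

$$
\epsilon m+\ln\frac1{\delta_{m+1}}\;\le\;2.12\,\kappa y+2\Lambda+\ln\frac1\delta+1.62\;\le\;\mu n. \tag{3}
$$

The last step holds because $\Lambda>2.62$ and rounding $n$ down costs less than $\mu<1$.

By (3) and Lemma 4, we have $n>m$, and $T_{\mathtt S}>n$ implies $R_{m,n}>\alpha n$. For $d\ge1$, Lemmas 5 and 6 therefore give

$$
\mathrm P\{T_{\mathtt S}>n\}\;\le\;\Pi(2m)\,2^{-\alpha m}\;\le\;e^{\,d\Lambda-1-\alpha m/2}\;\le\;e^{\,d\Lambda-1-y},
$$

which is (2). Now put $Y=(\mu T_{\mathtt S}-3\Lambda-\ln\frac1\delta)/(2.12\,\kappa)$, so that (2) bounds $\mathrm P\{Y>y\}$. Then

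$$
\mathrm EY\;\le\;\int_0^\infty\min\{1,\,e^{\,d\Lambda-1-y}\}\,dy\;=\;d\Lambda ,
$$

which is (1).

If $d=0$, then $C=\{c\}$ and $R_{m,n}=0$. So $Y\le y$ surely for every $y>0$, and both claims hold again. □

## A Properties of sprt

**Lemma 3** *The probability that $h_i$ is produced, is $\epsilon$-bad, and ever reaches the score $\ln\frac1{\delta_i}$ is at most $\delta_i$.*

**Proof** Condition on the examples seen up to the production of $h_i$, and suppose that $h_i$ has error $p>\epsilon$. Let $W$ be the exponential of its score. Then $W$ starts at 1, and each new example multiplies it by an independent factor with mean

$$
p\,\frac\alpha\epsilon+(1-p)\,\frac{1-\alpha}{1-\epsilon}.
$$

This mean is at most 1, since it decreases in $p$ and equals 1 at $p=\epsilon$. Freeze $W$ once it is at least $1/\delta_i$. Its expectation still cannot increase at any step. By Markov's inequality, it is frozen within $t$ steps with probability at most $\delta_i$. Let $t\to\infty$. □

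**Lemma 4** *Suppose $\mu n\ge\epsilon m+\ln\frac1{\delta_{m+1}}$. Then $n>m$, and $T_{\mathtt S}\le n$ on every training sequence with $R_{m,n}\le\alpha n$.*

**Proof** We have $n>m$ because $\mu<\epsilon$. Put $a=\frac{\epsilon-\alpha}{1-\alpha}$, so that $0<a\le\epsilon$. A correct label adds $-\ln(1-a)\ge a$ to a score.

Let $h_i$ be current after $m$ examples, and let $R=R_{m,n}\le\alpha n$. At time $m$ the score of $h_i$ is nonnegative, since it has made no mistake. At time $n$ its score is therefore at least

$$
(n-m-R)\,a-R\ln\kappa\;\ge\;n\big[(1-\alpha)a-\alpha\ln\kappa\big]-am\;=\;\mu n-am\;\ge\;\ln\frac1{\delta_{m+1}} .
$$

Since $i\le m+1$, this meets the threshold for $h_i$. □

## B Additional lemmas

**Lemma 5** *For $1\le m\le n$, we have $\mathrm P\{R_{m,n}>\alpha n\}\le\Pi(2m)\,2^{-\alpha m}$.*

**Proof** Divide the positions into blocks $B_j=\{jm+1,\dots,jm+m\}$ for $j\ge0$. Let $h$ be current after $m$ examples, and let $r_j$ count its mistakes in $B_j$, so that $r_0=0$. We first show that

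$$
\mathrm E\,2^{r_j}\le\Pi(2m)\qquad\text{for each } j\ge1. \tag{4}
$$

Each $g\in C$ has a *mistake set* $\{s\in B_0\cup B_j: g(x_s)\ne c(x_s)\}$. There are at most $\Pi(2m)$ distinct mistake sets $M$, and that of $h$ avoids $B_0$. Summing over these distinct sets,

$$
2^{r_j}\;\le\;\sum_M 2^{|M|}\,\mathbf 1\{M\cap B_0=\emptyset\}.
$$

For each $s\in B_0$, toss a fair coin to decide whether to swap $x_s$ with $x_{jm+s}$. This leaves the distribution of the training sequence unchanged. For fixed examples, the swaps simply move the mistake sets along with them. A set $M$ ends up avoiding $B_0$ with probability 0 if it contains both positions of some pair, and with probability $2^{-|M|}$ otherwise. So each term of the sum averages to at most 1 over the coins, which proves (4).

Now let $q=\lfloor n/m\rfloor$. The blocks $B_0,\dots,B_q$ cover the first $n$ positions, so $R_{m,n}>\alpha n$ implies $r_1+\dots+r_q>\alpha qm$. In that case the inequality of arithmetic and geometric means gives

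$$
\frac1q\sum_{j=1}^q2^{r_j}\;>\;2^{\alpha m}.
$$

By (4), the left side has expectation at most $\Pi(2m)$. Markov's inequality finishes the proof. □

**Lemma 6** *For $d\ge1$ and $m\ge1$, we have $\Pi(2m)\,2^{-\alpha m}\le e^{\,d\Lambda-1-\alpha m/2}$.*

**Proof** The Sauer–Shelah lemma [Sau72, She72] says that a set $V\subseteq\{0,1\}^N$ of VC dimension at most $d$ has at most $\sum_{i=0}^d\binom Ni$ elements. We recall the usual induction, whose base cases $N=0$ and $d=0$ are immediate. Delete the last coordinate, let $V'$ be the set of resulting vectors, and let $V''$ consist of those with both extensions in $V$. Then $|V|=|V'|+|V''|$, and these two sets have dimension at most $d$ and $d-1$ respectively. Pascal's rule completes the induction.

Next, $x^i/i!\le e^{x-1}$ for all $x\ge0$ and $i\ge1$. This follows by repeatedly integrating $x\le e^{x-1}$ from 0. Take $x=2\alpha m/11$ and $u=11/\alpha$. Then $\binom{2m}{i}\le (ux)^i/i!\le u^ie^{x-1}$ for $i\ge1$, and $\binom{2m}0\le3e^{x-1}$. Hence

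$$
\Pi(2m)\;\le\;e^{x-1}(3+u+\dots+u^d)\;\le\;e^{x-1}(3+u)^d\;\le\;e^{x-1}\left(\frac{14}{\alpha}\right)^d .
$$

Multiply by $2^{-\alpha m}$ and use $\ln2-\frac2{11}>\frac12$. □
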